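\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PO}{\mathcal{P}(\Omega)}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large Learning the Reference Measure of Sinkhorn Gaussian Processes:\\[2pt] Rigidity and Consistency of Maximum Likelihood}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sinkhorn kernels compare probability measures through their entropic potentials towards a reference measure $\cU$, which is fitted in practice by maximum likelihood. We prove that this procedure recovers $\cU$, up to translation, from a single realization of the Gaussian process. The likelihood may be maximized over all probability measures, and the outputs may be exact, noisy or binary. With the squared exponential kernel, the fitted predictor has squared error $n^{-1+o(1)}$, whereas with any wrong reference it attains no polynomial rate. For Dirichlet process inputs and noisy or binary outputs, we also obtain consistency of the variance and length scale, and consistency of the reference for Mat\'ern and power exponential kernels. These results rest on a rigidity theorem for entropic transport: a non-trivial Sinkhorn embedding is a H\"older function of another one only if the two references are translates.
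\end{abstract}

\section{Introduction}

\textbf{Context: learning a kernel on distributions.}
Bachoc, B\'ethune, Gonz\'alez-Sanz and Loubes \cite{BBGL} represent a distribution $P$ by its Sinkhorn potential $g^P_\cU$ towards a reference measure $\cU$. They build Gaussian processes (GPs) whose covariance is a function of $\|g^P_\cU-g^Q_\cU\|_{L^2(\cU)}$. Their method learns the embedding: $\cU$ is selected, together with the variance and the length scale, by maximizing the marginal likelihood. Their experiments show that prediction depends strongly on $\cU$. They leave open whether these estimators are consistent, and even whether the parameters are microergodic, that is, whether different values give mutually singular laws \cite{Stein}.

There are reasons to doubt it. The data come from one realization on a compact input space, a regime in which even the range of a Mat\'ern kernel may not be estimable \cite{Zhang}. Moreover $\cU$ is infinite-dimensional, and maximizing a marginal likelihood over feature maps can overfit \cite{Ober}.

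\medskip\noindent
\textbf{Context: estimation of covariance parameters.}
For distributions on the line, \cite{BGLV} proves consistency of maximum likelihood for finitely many parameters, with the quantile embedding and inputs that spread to infinity. In \cite{BSGLS}, the parameters of a radial kernel are shown to be microergodic on a Hilbert ball. For Sinkhorn kernels, \cite{BBGL2} gives learning rates under two-stage sampling and \cite{GH} gives limit laws for the empirical kernel. None of these works selects the embedding by likelihood. For vector inputs on a fixed domain, the recent paper \cite{QBL} gives the sharp asymptotics of maximum likelihood for the variance, length scale and nugget of the squared exponential model, and \cite{Cas} finds the microergodic parameters of stationary models with power law spectra. A planar deformation is recovered from one realization in \cite{AC}, by quadratic variations on a grid.

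\medskip\noindent
\textbf{Contributions.}
{\bf 1)} We show that translation, an invariance found in \cite{BBGL}, is the only invariance of the embedding in $\cU$. In fact no reference dominates another one, even in the H\"older sense and even if both have smooth positive densities (Theorem~\ref{th:rigid}). Microergodicity follows.
{\bf 2)} We prove that the nonparametric maximum likelihood estimator of $\cU$ is strongly consistent in interpolation, regression and classification, and that it predicts at a nearly parametric rate (Theorem~\ref{th:mle}).
{\bf 3)} We prove that learning $\cU$ is necessary: with any wrong reference, the error decreases more slowly than every power of $n$ (Theorem~\ref{th:wrong}).
{\bf 4)} For Dirichlet process inputs we treat the remaining parameters, as well as kernels of finite smoothness (Theorem~\ref{th:all}).

The mechanism is that the derivative of a sample path in the direction of a point mass $\delta_x$ is a meromorphic function of $x$. Its poles are the complex zeros of a Laplace transform attached to the entropic plan. A kernel with a wrong reference cannot reproduce all these poles, because the way they move with the input determines $\cU$. Complex singularities were used in a similar spirit by Fefferman \cite{Fef} to identify neural networks. On the statistical side we borrow the entropy and prior mass arguments of \cite{WS,GV,VZ,RS}.

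\medskip\noindent
\textbf{Outline.}
Section~\ref{s:def} fixes the notation. Section~\ref{s:kernel} states the rigidity results and Section~\ref{s:gp} their statistical consequences. All proofs are in the Appendix.

\section{Definitions and basic properties of Sinkhorn kernels}\label{s:def}

\subsection{General definitions and notations}

We fix $\Omega=[-R,R]^d$. The set $\PO$ of probability measures on $\Omega$ is compact for the Wasserstein distance $\mathcal W_1$. For a measure $\mu$ on $\Omega$ and $z\in\CC^d$, we set $\widehat\mu(z)=\int e^{\langle z,x\rangle}d\mu(x)$, where $\langle z,x\rangle=\sum_i z_ix_i$. We write $\cU\sim\cU'$ if the two measures are translates of each other, and $\Delta(\cU,\cU')$ for the $\mathcal W_1$ distance between their centered versions. A two-point measure is an element of $\PO$ supported on at most two points.

Throughout, $\cU_0\in\PO$ is \emph{not a Dirac mass}, and an index $0$ refers to $\cU_0$. (A Dirac reference gives a constant embedding.) The constants $c,C>0$ may change from line to line. In almost sure (a.s.) statements they may depend on the realization.

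\subsection{Regularized optimal transport}

The cost is $\frac12\|x-u\|^2$. We set the regularization parameter to $1$, which only amounts to dilating $\Omega$. For $P,\cU\in\PO$, the optimal entropic plan is $e^{\langle x,u\rangle}d\mu(x)d\beta(u)$, where $(\mu,\beta)$ is the unique pair of positive measures with
\begin{equation}\label{eq:schr}
P=\widehat\beta\,\mu,\qquad \cU=\widehat\mu\,\beta,\qquad \mu(\Omega)=1,
\end{equation}
see \cite{Nutz}. We write
\[
\psi^P_\cU=\log\widehat\mu,\qquad B^P_\cU=\widehat\beta,\qquad \rho^P_\cU(x,u)=e^{\langle x,u\rangle-\psi^P_\cU(u)}/B^P_\cU(x).
\]
Thus $B^P_\cU$ is entire, and $\rho_\cU^P$ is the density of the plan with respect to $P\times\cU$. Up to a constant, the Sinkhorn potential is $g^P_\cU(u)=\frac12\|u\|^2-\psi^P_\cU(u)$. The pseudo-distance of \cite{BBGL} is therefore given by
\[
d_\cU(P,Q)^2=\Var_\cU\big(\psi^P_\cU-\psi^Q_\cU\big).
\]
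Translating $\cU$ translates $\psi^P_\cU$ and adds a constant to it, so it leaves $d_\cU$ unchanged.

Sinkhorn kernels are the functions $F(d_\cU(P,Q))$ with a profile $F(t)=\int_0^\infty e^{-st^2}d\nu(s)$, $\nu\ge0$. We fix $a\in(0,1]$ and $A_0<\infty$, and let $\mathcal F$ be the set of profiles with $F(0)\le A_0$ and $F(0)-F(t)\le A_0t^a$. Every squared exponential, power exponential or Mat\'ern profile belongs to such a class.

\section{Rigidity of the kernel in the reference measure}\label{s:kernel}

The first result says that the zeros of $B^Q_\cU$, for two-point measures $Q$, determine $\cU$. An inclusion between zero sets is already enough.

\begin{proposition}\label{pr:zeros}
Let $\cU\in\PO$. Assume that for every unit vector $e\in\R^d$ and every $Q=(1-b)\delta_0+b\delta_{ye}$, with $0\le b<1$ and $0\le y\le R$, the function $z\mapsto B^Q_\cU(ze)/B^Q_0(ze)$ is entire on $\CC$. Then $\cU\sim\cU_0$.
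\end{proposition}

It follows that every wrong reference collapses some directions which $\cU_0$ sees.

\begin{theorem}[Rigidity]\label{th:rigid}
Let $\varepsilon,\eta\in(0,1)$. For all large enough integers $k$, and every $\cU$ with $\Delta(\cU,\cU_0)\ge\varepsilon$, there is a segment $(P_t)_{0\le t\le1}$ in $\PO$ such that
\[
d_\cU(P_t,P_0)\le k^{-k/2},\qquad d_{\cU_0}(P_t,P_s)\ge k^{-\eta k}|t-s|\qquad(0\le s,t\le1).
\]
In particular, $d_{\cU_0}\le C d_\cU^{\,c}$ holds on $\PO^2$ for some $C,c>0$ if and only if $\cU\sim\cU_0$.
\end{theorem}

\begin{corollary}[Microergodicity]\label{co:micro}
Let $F,F_0\in\mathcal F$, with $F_0$ non-constant. If $\cU\not\sim\cU_0$, the centered GPs on $\PO$ with covariances $F(d_\cU)$ and $F_0(d_{\cU_0})$ have mutually singular laws.
\end{corollary}

\section{Gaussian processes with a learned reference measure}\label{s:gp}

\subsection{Estimation of the reference and prediction}

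{\bf Parametrization of the kernel.} For $\theta=(\sigma,\ell,\cU)$ let
\[
K_\theta(P,Q)=\sigma^2\exp\big(-d_\cU(P,Q)^2/(2\ell^2)\big),
\]
and let $\|\cdot\|_\theta$ be the norm of its reproducing kernel Hilbert space. In the parameter set $\Theta$, $(\sigma,\ell)$ ranges over a compact subset of $(0,\infty)^2$ and $\cU$ over all of $\PO$. Let $Z$ be a centered GP with covariance $K_{\theta_0}$, where $\theta_0=(\sigma_0,\ell_0,\cU_0)\in\Theta$. We use its continuous version, which is constructed in Appendix~\ref{s:paths}.

\medskip\noindent
{\bf Observations.} The inputs $P_1,P_2,\dots$ are i.i.d.\ with law $\Lambda$, independently of $Z$. Given $Z$ and the inputs, the outputs are independent and follow one of three models:
\begin{itemize}
\item[(I)] interpolation: $y_i=Z(P_i)$;
\item[(R)] regression: $y_i\sim\mathcal N(Z(P_i),\tau^2)$, with $\tau>0$ known;
\item[(C)] classification: $y_i$ is Bernoulli with mean $e^{Z(P_i)}/(1+e^{Z(P_i)})$.
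\end{itemize}
Let $L_n(\theta)$ be the marginal likelihood of $y_1,\dots,y_n$. In (I) it is set to zero if the covariance matrix is singular. We let $\hat\theta_n=(\hat\sigma_n,\hat\ell_n,\hat\cU_n)$ be \emph{any} element of $\Theta$ with
\begin{equation}\label{eq:mle}
L_n(\hat\theta_n)\ge L_n(\theta_0).
\end{equation}
This covers the maximizer over $\Theta$, or over any subset containing $\theta_0$, for instance over references with $q$ atoms as in \cite{BBGL}.

The predictor $\hat f_n$ is computed with $K_{\hat\theta_n}$. It is the conditional mean in (I) and (R), and the maximum a posteriori estimate in (C). We measure errors by
\[
\cR(f)=\int\min\{1,(f-Z)^2\}\,d\Lambda .
\]

\noindent
{\bf Inputs.} Some richness of $\Lambda$ is needed: on Dirac inputs, $d_\cU$ only depends on the covariance matrix of $\cU$. We ask for three randomly placed components. Let $T_{x,s}(v)=x+sv$.
\begin{itemize}
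\item[(A)] For some $m\ge3$, $\Lambda$ is the law of a random mixture
\begin{equation}\label{eq:mix}
\sum_{j=1}^3w_j\,T_{x_j,s_j}\sharp Q_j+\sum_{j=4}^mw_jQ_j,
\end{equation}
where $s_j\in[0,1]$ and all $Q_j$ and $T_{x_j,s_j}\sharp Q_j$ are in $\PO$. Given $Q_1,\dots,Q_m$, the vector $t=((w_j)_{j<m},(x_j,s_j)_{j\le3})$ has a Lebesgue density.

In model (I) we also assume that $\mathbb E|\log w_1|<\infty$, and that the conditional density of $x_1$ given all other variables is bounded by a constant.
\end{itemize}
This includes location-scale mixtures with arbitrary shapes. Taking $Q_1=Q_2=Q_3=\delta_0$, it includes randomly weighted point clouds with at least three points. It also includes, by stick-breaking \cite{Seth}, the Dirichlet processes whose base measure has a density bounded above and below on $\Omega$. We call the latter \emph{Dirichlet inputs}.

\begin{theorem}[Consistency of the learned reference]\label{th:mle}
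Assume (A). In each of the models (I), (R) and (C), almost surely,
\[
\Delta(\hat\cU_n,\cU_0)\longrightarrow0\qquad\text{and}\qquad\cR(\hat f_n)\le n^{-1+o(1)} .
\]
In (R) and (C) the same bound holds for $\int(\hat f_n-Z)^2d\Lambda$.
\end{theorem}

No penalty or sieve is needed, and $\cU_0$ may be discrete, singular or absolutely continuous.

\subsection{The cost of a wrong reference}

For the lower bound we need inputs that may carry a light atom.
\begin{itemize}
\item[(B)] $\Lambda$ is the law of $(1-w)Q+w\delta_x$, with $w,x,Q$ independent. The point $x$ has a density, $w$ has a density bounded below near $0$, and the support of the law of $Q$ contains all two-point measures.
\end{itemize}
Dirichlet inputs satisfy both (A) and (B). So do clouds of $m\ge3$ independent uniform points whose weights are drawn uniformly from the simplex.

\begin{theorem}[No polynomial rate]\label{th:wrong}
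Assume (B). Almost every path $Z$ has the following property. Let $\theta_n=(\sigma_n,\ell_n,\cU_n)$ be any sequence with $\sigma_n$ bounded, $\ell_n\ge n^{-o(1)}$ and $\liminf\Delta(\cU_n,\cU_0)>0$. Then all functions $f_n$ with $\|f_n\|_{\theta_n}\le n^{O(1)}$ satisfy
\[
\cR(f_n)\ge n^{-o(1)} .
\]
\end{theorem}

The norm condition holds for the GP predictors in (R) and (C). It also holds for kernel ridge regression and support vector machines with penalty at least $n^{-O(1)}$. The parameters may be tuned on the data. Thus the exponent of the learning curve is $1$ at the translates of $\cU_0$ and $0$ at every other reference, however close. This includes the references for which \cite{BBGL} proves that the kernel is universal.

\subsection{Other parameters and other profiles}

\begin{theorem}\label{th:all}
Consider Dirichlet inputs, in model (R) or (C).
\begin{enumerate}
\item There is an integer $q(d)$ such that, if the support of $\cU_0$ is infinite or has at least $q(d)$ points, then a.s.\ $\hat\sigma_n\to\sigma_0$ and $\hat\ell_n\to\ell_0$.
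\item Suppose instead that $Z$ has covariance $F_0(d_{\cU_0})$, where $F_0\in\mathcal F$ has a mixing measure with $\nu_0([s,\infty))\ge s^{-\gamma}$ for some $\gamma>0$ and all large $s$. Let $(\hat F_n,\hat\cU_n)\in\mathcal F\times\PO$ have a likelihood at least that of $(F_0,\cU_0)$. Then a.s.\ $\Delta(\hat\cU_n,\cU_0)\to0$.
\end{enumerate}
\end{theorem}

The second part applies to all Mat\'ern profiles and to power exponential profiles of exponent less than $2$, whose mixing laws are inverse gamma and positive stable. The profile is itself estimated nonparametrically.

\section{Conclusion}

One realization of a Sinkhorn GP determines its reference measure up to translation. Maximum likelihood finds it, and polynomial learning rates depend on finding it. This answers the consistency question of \cite{BBGL} for the reference under (A), and for all parameters in the setting of Theorem~\ref{th:all}. The results concern well-specified models and global likelihood comparisons. We give no rate for $\hat\cU_n$, and (A) excludes clouds with equal weights or with fixed locations.

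\appendix

\section{Proofs and some additional results for Section~\ref{s:kernel}}

\subsection{Analyticity of the potentials}

Let $E\subset\CC^d$ be a product of open ellipses with foci $\pm R$, so thin that $|\mathrm{Im}\langle z,u\rangle|\le\pi/3$ on $E\times\Omega$. Then $\mathrm{Re}\,e^{\langle z,u\rangle}\ge c$ there. Let $\cA$ be the Banach algebra of bounded holomorphic functions on $E$, and $(\cA^*,\|\cdot\|_*)$ its dual, which contains $\PO$. Put $\Pi\phi=\phi-\phi(0)$ and $\cA_0=\Pi\cA$.

The Chebyshev coefficients of $\phi\in\cA$ are bounded by $Ce^{-c|\alpha|}\|\phi\|$. So $\phi$ is within $Ce^{-ck}\|\phi\|$, on $\Omega$, of a polynomial of degree less than $k$. On $\PO$ the distance $\|\cdot\|_*\le C\mathcal W_1$ gives the weak topology. Rounding the Chebyshev moments of degree at most $C\log(1/\delta)$ shows that the covering numbers satisfy
\begin{equation}\label{eq:entropy}
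\log\mathcal N(\delta,\PO,\|\cdot\|_*)\le C\log^{d+1}(1/\delta),\qquad\delta\le1/2 .
\end{equation}

For a function $f$ on $\PO$, let $f'(P,x)$ be the derivative of $b\mapsto f((1-b)P+b\delta_x)$ at $0$. The next lemma is a holomorphic form of the implicit function argument of \cite{CL,CCL}; see also \cite{GLN} for the linearization.

\begin{lemma}\label{le:ana}
There are $r,C_1>0$ such that the following holds for all $P,\cU\in\PO$.
\begin{enumerate}
\item[(a)] The map $(Q,\mathcal V)\mapsto\psi^Q_{\mathcal V}\in\cA_0$ extends holomorphically, with norm at most $C_1$, to the ball of radius $r$ around $(P,\cU)$ in $\cA^*\times\cA^*$. In particular it is Lipschitz on $\PO^2$.
\item[(b)] The derivative of $P\mapsto\psi^P_\cU$ in the direction $\delta_x-P$ is $\Psi^P_\cU(x)/B^P_\cU(x)$. Here $\Psi^P_\cU:\CC^d\to\cA_0$ is entire, jointly continuous in $(P,\cU,z)$, and $\|\Psi^P_\cU(z)\|\le Ce^{C|z|}$. If $B^P_\cU(z)=0$, then $\Psi^P_\cU(z)$ is not $\cU$-a.e.\ constant.
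\item[(c)] If $Q\in\PO$ and $\|Q-P\|_*<r$, then $d_\cU(P,Q)\le C\|\int\rho^P_\cU(x,\cdot)\,d(Q-P)(x)\|_\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness and uniqueness in \eqref{eq:schr}, $\mu$ is a weakly continuous function of $(P,\cU)$. Hence $\psi^P_\cU\in\cA_0$ is continuous too. It is a zero of
\[
\mathcal G(\phi,P,\cU)=\phi-\Pi\log\int\frac{e^{\langle x,\cdot\rangle}}{\int e^{\langle x,v\rangle-\phi(v)}d\cU(v)}\,dP(x).
\]
At this zero, the denominator and the argument of the logarithm have real parts bounded below on $E$. Reading integrals as dual pairings, $\mathcal G$ is therefore holomorphic on a neighborhood in $\cA_0\times\cA^*\times\cA^*$. Its differential in $\phi$ is $I-\Pi S$, where, with $\rho=\rho^P_\cU$,
\[
S\phi(u)=\iint\rho(x,u)\rho(x,v)\phi(v)\,d\cU(v)dP(x).
\]
The operator $S$ factors through the restriction $\cA\to C(\Omega)$, so it is compact by Montel's theorem.

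Suppose that $\phi=\Pi S\phi$. Since $S$ preserves $\cU$-integrals, $\phi=S\phi$. On the support of $\cU$, $S$ is a Markov operator with a positive continuous density, so $\phi$ is constant there by the maximum principle. Then $S\phi$ is constant on $E$, and $\phi=0$. By the Fredholm alternative $I-\Pi S$ is invertible. The holomorphic implicit function theorem and the compactness of $\PO^2$ give (a), with a uniform bound on the inverse.

They also give $\|\psi^Q_\cU-\psi^P_\cU\|\le C\|\mathcal G(\psi^P_\cU,Q,\cU)\|$ for $Q$ near $P$. As $\mathcal G(\psi^P_\cU,Q,\cU)=-\Pi\log\int\rho(x,\cdot)dQ(x)$ and $\int\rho(x,\cdot)dP(x)=1$, this proves (c).

Differentiating $\mathcal G=0$ gives the formula in (b), with
\[
\Psi^P_\cU(z)=(I-\Pi S)^{-1}\Pi\, e^{\langle z,\cdot\rangle-\psi^P_\cU}.
\]
If this function is $\cU$-a.e.\ constant, then so is $e^{\langle z,\cdot\rangle-\psi^P_\cU}$. The latter never vanishes, so its integral $B^P_\cU(z)$ is non-zero.
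\end{proof}

For entire functions $G,H$ on $\CC^d$ with $G(0)\ne0$, we write $G\mid H$ if $z\mapsto H(ze)/G(ze)$ is entire for every unit $e\in\R^d$. By Hurwitz's theorem, such a quotient remains entire under locally uniform limits of its numerator and denominator, provided the denominator does not tend to zero identically.

\begin{lemma}\label{le:limit}
Let $P\in\PO$, $\cU_n\to\cU$ and $m_n\to\infty$. Let $N,N_n$ be entire, with $|N(z)|\le Ce^{C|z|}$ and $|N_n(z)|\le Cm_ne^{C|z|}$. Assume that $|N_n/B^P_{\cU_n}-N/B^P_0|\le Cm_n^{-c}$ on a fixed set $\Omega'\subset\Omega$ of positive Lebesgue measure. Then $B^P_0\mid B^P_\cU N$.
\end{lemma}

\begin{proof}
The function $G_n=N_nB^P_0-NB^P_{\cU_n}$ is bounded by $Cm_ne^{C|z|}$ on $\CC^d$ and by $Cm_n^{-c}$ on $\Omega'$. Fix a ball of $\CC^d$ containing $\Omega$, and let $k=\lceil\log m_n/\sqrt{\log\log m_n}\rceil$. By Cauchy's estimates, the Taylor polynomial of degree $k$ approximates $G_n$ on the ball within $m_n(C/k)^k$, which is eventually less than $m_n^{-c}$.

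By the Remez inequality of \cite{BG} and the Bernstein--Walsh inequality, the supremum of a polynomial of degree $k$ on the ball is at most $C^k$ times its supremum on $\Omega'$. Since $C^k=m_n^{o(1)}$, we get $G_n\to0$ on the ball. So $N_nB^P_0\to NB^P_\cU$ locally uniformly, and Hurwitz's theorem concludes.
\end{proof}

\subsection{Rigidity}

\begin{proof}[Proof of Proposition~\ref{pr:zeros}]
For $Q$ as in the statement, $B^Q_\cU(ze)$ only depends on the law of $\langle e,u\rangle$ under $\cU$. Centering this law multiplies it by an exponential. The directions in which $\cU_0$ does not project to a Dirac mass are dense. By the Cram\'er--Wold theorem, it is therefore enough to treat centered, compactly supported measures on $\R$, and to prove that $\cU=\cU_0$.

Put $M=\widehat\cU$ and $M_0=\widehat{\cU_0}$. Taking $b=0$, the function $h=M/M_0$ is entire, with $h(0)=1$ and $h'(0)=0$. Suppose that $h\not\equiv1$, so that $\lambda=h'/h\not\equiv0$. Both $M$ and $M_0$ have exponential type. By Hadamard's factorization theorem, $M_0$ has a zero, and so has $h$.

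\emph{Step 1: expansion in $b$.} Fix $y$. In \eqref{eq:schr}, $\mu$ is proportional to $\delta_0+t\delta_y$ and $B^Q_\cU$ is proportional to $B_b$, where
\[
B_b(z)=\int\frac{e^{zu}}{1+te^{yu}}\,d\cU(u),\qquad b=\int\frac{te^{yu}}{1+te^{yu}}\,d\cU(u).
\]
These expressions are holomorphic for $b$ near $0$. Put $V(z,y)=M(z+y)/(M(z)M(y))$. Then $tM(y)=b+b^2V(y,y)+O(b^3)$, and
\begin{equation}\label{eq:exp}
\log\frac{B_b(z)}{M(z)}=-bV(z,y)+b^2\Big[V(y,y)\big(V(z,2y)-V(z,y)\big)-\tfrac12V(z,y)^2\Big]+O(b^3).
\end{equation}
Define $B_{0,b}$ and $V_0$ in the same way from $\cU_0$. Let $\zeta$ be any zero of $M_0$. On a small circle around $\zeta$, the integrals $\oint(z-\zeta)^jB_b/B_{0,b}\,dz$, $j\ge0$, vanish for small $b\ge0$. Differentiating in $b$ shows that every Taylor coefficient of $B_b/B_{0,b}$ at $b=0$ is regular at $\zeta$.

\emph{Step 2: first order.} The coefficient of $b$ is $V_0(z,y)\big(h(z)-h(z+y)/h(y)\big)$. For all but finitely many $y\in[0,R]$, the second factor must thus vanish at $\zeta$ to at least the same order as $M_0$. By analytic continuation in $y$, $\zeta$ belongs to
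\[
\Gamma=\{\gamma\in\CC:\ h(\gamma+y)=h(\gamma)h(y)\text{ for all }y\in\CC\}.
\]
This is an additive group on which $h$ does not vanish. At $z=\zeta+w$, the second factor now equals $-h(\zeta)\lambda(y)w+O(w^2)$. Hence all zeros of $M_0$ are simple.

If $h(z_1)=0$, then $M$ vanishes on $z_1+\Gamma$. By Jensen's formula $M$ has $O(s)$ zeros of modulus at most $s$. So $\Gamma$ is discrete of rank one, say $\Gamma=\omega\mathbb Z$.

\emph{Step 3: second order.} Put $q(y)=M_0(\zeta+y)/(M_0'(\zeta)M_0(y))$. As $w\to0$,
\[
V_0(\zeta+w,y)=q(y)/w+O(1),\qquad V(\zeta+w,y)=V_0(\zeta+w,y)\big(1+\lambda(y)w+O(w^2)\big).
\]
Since $h(\zeta)\neq0$, the coefficient of $b^2$ in $\log(B_b/B_{0,b})$ is regular at $\zeta$. By \eqref{eq:exp}, the vanishing of its residue reads
\[
q(y)^2\lambda(y)=\big(V(y,y)-V_0(y,y)\big)\big(q(2y)-q(y)\big).
\]
Let $H(y)=\big(h(2y)/h(y)^2-1\big)/\lambda(y)$. Clearing denominators gives the following identity of meromorphic functions on $\CC$:
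\begin{equation}\label{eq:func}
M_0(\zeta+y)^2M_0(y)=M_0'(\zeta)H(y)\big[M_0(\zeta+2y)M_0(y)-M_0(2y)M_0(\zeta+y)\big].
\end{equation}
The function $H$ is $\Gamma$-periodic. If $\log h$ vanishes to order $j\ge2$ at $0$, then $H(w)=\kappa w+O(w^2)$, with $\kappa=(2^j-2)/j>0$.

\emph{Step 4: conclusion.} Taking $y=\gamma\in\Gamma$ in \eqref{eq:func} gives $M_0(\zeta+\gamma)M_0(\gamma)=0$, for every zero $\zeta$. So the difference of two elements of $\Gamma_1=\{\gamma\in\Gamma:M_0(\gamma)\ne0\}$ is never a zero. Thus $\Gamma_1$ is a proper subgroup of $\Gamma$, and $\pm\omega$ are zeros of $M_0$. Take $\zeta=\omega$ and $y=-\omega+w$ in \eqref{eq:func}. The terms of order $w$ give
\begin{equation}\label{eq:sign}
M_0'(-\omega)=-\kappa\,M_0'(\omega)\,M_0(-2\omega).
\end{equation}
The left side is non-zero, so $\Gamma_1=2\omega\mathbb Z$. The zeros of $M_0$ are therefore exactly the odd multiples of $\omega$. By Hadamard's theorem and $M_0'(0)=0$, we get $M_0(z)=\cos(\pi z/(2\omega))$. Then \eqref{eq:sign} gives $\kappa=-1$, a contradiction.
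\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
Suppose that the first claim fails for $k=k_n\to\infty$ and references $\cU_n$. We may assume that $\cU_n\to\cU\not\sim\cU_0$. Measures with a density bounded below are dense in $\PO$. By Proposition~\ref{pr:zeros} and Hurwitz's theorem, one of them, $P$, satisfies $B^P_0\nmid B^P_\cU$.

Let $\zeta$ be a pole of $B^P_\cU(ze)/B^P_0(ze)$. By Lemma~\ref{le:ana}(b), there is a real, centered, unit vector $\chi\in L^2(\cU_0)$ such that $N(z)=\int\chi\,\Psi^P_0(z)\,d\cU_0$ does not vanish at $\zeta e$. Hence
\begin{equation}\label{eq:nodiv}
B^P_0\nmid B^P_\cU N .
\end{equation}
The function $f(Q)=\int\chi\,\psi^Q_0d\cU_0$ is $1$-Lipschitz for $d_{\cU_0}$, and $f'(P,\cdot)=N/B^P_0$.

Let $L_\alpha$ be the tensor Legendre polynomials of $\Omega$, with supremum norm $1$. Put $h_n=B^P_{\cU_n}N/B^P_0$ and $c_{n,\alpha}=\int_\Omega h_nL_\alpha\,dx$. The $h_n$ are bounded in $\cA$, so $|c_{n,\alpha}|\le Ce^{-c|\alpha|}$. We claim that for infinitely many $n$ there is an $\alpha$ with
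\begin{equation}\label{eq:coef}
|\alpha|\ge k,\qquad|c_{n,\alpha}|\ge k^{-\eta k/4}.
\end{equation}
Otherwise, let $N_n$ be the part of degree less than $k$ of the Legendre series of $h_n$. As $\|L_\alpha\|_{L^2}^{-2}$ grows polynomially in $|\alpha|$, we would have $|N_n-h_n|\le k^{-\eta k/5}$ on $\Omega$ for large $n$. Also $|N_n(z)|\le C^k(1+|z|)^k\le k^{2k}e^{|z|}$. Lemma~\ref{le:limit} with $m_n=k^{2k}$ would then contradict \eqref{eq:nodiv}.

For $\alpha$ as in \eqref{eq:coef}, put $dv=B^P_{\cU_n}L_\alpha\,dx$ and $Q_t=P+t(v-v(\Omega)P)$. This is a probability measure for $0\le t\le c$. Since $L_\alpha$ is orthogonal to the polynomials of degree less than $k$,
\[
\Big|\int\rho^P_{\cU_n}(x,u)\,dv(x)\Big|\le C\Big|\int_\Omega e^{\langle x,u\rangle}L_\alpha(x)\,dx\Big|\le(C/k)^k,\qquad u\in E .
\]
Integrating against $\cU_n$ gives the same bound for $|v(\Omega)|$. By Lemma~\ref{le:ana}(c), $d_{\cU_n}(Q_t,P)\le(C/k)^k$. By Lemma~\ref{le:ana}(a), $\frac d{dt}f(Q_t)=c_{n,\alpha}+O(t)$. So for large $n$ the segment $P_t=Q_{tk^{-\eta k/2}}$ has both required properties, a contradiction.

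For the last claim, take $\eta<c/2$ and let $k\to\infty$. The converse is translation invariance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:micro}]
Two Gaussian laws are either equivalent or singular, and equivalent laws give comparable variances to all linear functionals \cite{Bog}. Equivalence would thus give
$c\,d_{\cU_0}^2\le F_0(0)-F_0(d_{\cU_0})\le C(F(0)-F(d_\cU))\le Cd_\cU^{\,a}$,
which Theorem~\ref{th:rigid} excludes.
\end{proof}

\section{Proofs for Section~\ref{s:gp}}

\subsection{Sample paths and entropy}\label{s:paths}

Order the monomials by degree and orthonormalize them in $L^2(\cU)$, dropping the dependent ones. This gives a finite or infinite basis $1,e_1,e_2,\dots$. For $\phi\in\cA$ and a finitely supported multi-index $\alpha$, put
\[
a_k(\phi)=\frac1\ell\int\phi\,e_k\,d\cU,\qquad
\xi_{\theta,\alpha}(\phi)=\sigma\prod_{k\ge1}e^{-a_k(\phi)^2/2}\frac{a_k(\phi)^{\alpha_k}}{\sqrt{\alpha_k!}} .
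\]
Then $K_\theta(P,Q)=\sum_\alpha\xi_{\theta,\alpha}(\psi^P_\cU)\xi_{\theta,\alpha}(\psi^Q_\cU)$.

Let $\mathcal B$ be the ball of radius $C_1+1$ in $\cA$. As $e_k$ is orthogonal to the polynomials of degree less than $k^{1/d}-1$, we have $|a_k|\le\bar a_k=Ce^{-ck^{1/d}}$ on $\mathcal B$, uniformly in $\theta\in\Theta$. For every $p>0$, the product $\prod_k\sum_{i\ge0}(\bar a_k^{\,i}/\sqrt{i!})^p$ is finite. So the $\xi_{\theta,\alpha}$ can be enumerated in such a way that
\begin{equation}\label{eq:decay}
\sup_{\theta\in\Theta}\sup_{\mathcal B}|\xi_{\theta,j}|\le c_j,\qquad c_j=O(j^{-A})\ \text{ for every }A .
\end{equation}
We can therefore write $Z(P)=\widetilde Z(\psi^P_0)$, where $\widetilde Z=\sum_jW_j\xi_{\theta_0,j}$ and the $W_j$ are independent standard Gaussian variables. Almost surely $\widetilde Z$ is holomorphic on $\mathcal B$ and bounded by $\sum_jc_j|W_j|$.

Similarly, a function with $\|f\|_\theta<\infty$ is $f(P)=\widetilde f(\psi^P_\cU)$, where $\widetilde f=\sum_j b_j\xi_{\theta,j}$ and $\sum_j b_j^2=\|f\|_\theta^2$. For any $\ell>0$, the Cauchy--Schwarz inequality gives
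\begin{equation}\label{eq:growth}
|\widetilde f(\phi)|\le\sigma\|f\|_\theta\exp\big(\|\mathrm{Im}\,\phi\|^2_{L^2(\cU)}/\ell^2\big).
\end{equation}
Put $N^P_f(z)=D\widetilde f(\psi^P_\cU)[\Psi^P_\cU(z)]$, an entire function. By Lemma~\ref{le:ana}(b) and Cauchy's estimate,
\begin{equation}\label{eq:num}
f'(P,\cdot)=N^P_f/B^P_\cU,\qquad|N^P_f(z)|\le C\sigma\ell^{-1}\|f\|_\theta\,e^{C|z|}.
\end{equation}
In the same way $Z'(P,\cdot)=N^P_Z/B^P_0$, where $N^P_Z$ is entire, bounded by $Ce^{C|z|}$, and continuous in $P$.

\begin{lemma}\label{le:generic}
Almost every path $Z$ has the following property: if $\cU\in\PO$ satisfies $B^Q_0\mid B^Q_\cU N^Q_Z$ for all two-point measures $Q$, then $\cU\sim\cU_0$.
\end{lemma}

\begin{proof}
The complex Gaussian variable $N^Q_Z(z)$ has second absolute moment $\sigma_0^2\ell_0^{-2}\Var_{\cU_0}(\Psi^Q_0(z))$. By Lemma~\ref{le:ana}(b), this is positive when $B^Q_0(z)=0$. Take a countable dense set of triples $(e,b,y)$ in Proposition~\ref{pr:zeros}. Almost surely, for each of them, $N^Q_Z(ze)$ vanishes at none of the countably many zeros of $B^Q_0(ze)$. On this event, the hypothesis implies that $B^Q_\cU(ze)/B^Q_0(ze)$ is entire for these triples. By Hurwitz's theorem it is entire for all triples, and Proposition~\ref{pr:zeros} applies.
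\end{proof}

\begin{lemma}\label{le:cover}
For every $A>0$, the set $\bigcup_{\theta\in\Theta}\{f:\|f\|_\theta\le n^A\}$ has an $n^{-A}$-net, for the supremum norm, of cardinality at most $\exp(n^{o(1)})$.
\end{lemma}

\begin{proof}
For a signed measure $\lambda$ on $\PO$, write $K_\theta\lambda=\int K_\theta(\cdot,P)d\lambda(P)$ and $|\lambda|$ for the total variation norm. By the minimax theorem,
\[
\min_{|\lambda|\le L}\|f-K_\theta\lambda\|_\infty
=\max_{|\lambda'|\le1}\min_{|\lambda|\le L}\langle f-K_\theta\lambda,K_\theta\lambda'\rangle_\theta\le\frac{\|f\|_\theta^2}{4L},
\]
where the last step takes $\lambda=L\lambda'$. Choose $L=n^{3A}$. By Lemma~\ref{le:ana}(a), $K_\theta$ is uniformly Lipschitz in $\theta$. By \eqref{eq:entropy} we may thus restrict $\theta$ to a set of cardinality $\exp(C\log^{d+1}n)$, at the cost of an error $n^{-A}/4$.

Now $K_\theta\lambda=\sum_jb_j\xi_{\theta,j}(\psi^{\cdot}_\cU)$ with $|b_j|\le CL$. By \eqref{eq:decay}, for any $\eta>0$ and large $n$, the terms $j>n^\eta$ contribute less than $n^{-A}/4$. Rounding the other coefficients leaves $\exp(Cn^\eta\log n)$ functions.
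\end{proof}

\subsection{Proof of Theorem~\ref{th:mle}}

We first bound the prediction error and the norm of $\hat f_n$, and then deduce consistency. Below, $\eta\in(0,1)$ is arbitrary, $\|\hat f_n\|$ stands for $\|\hat f_n\|_{\hat\theta_n}$, and inequalities between random quantities hold a.s.\ for large $n$.

\medskip\noindent
\emph{Step 1: models (R) and (C).} Let $\cL_n(f)$ be the log-likelihood of the outputs when the latent function is $f$. It is concave, and $L_n(\theta)$ is the mean of $e^{\cL_n(f)}$ under the GP with covariance $K_\theta$. The predictor maximizes $\cL_n(f)-\frac12\|f\|^2_{\hat\theta_n}$. Comparing with $f=0$ gives $\|\hat f_n\|^2\le Cn$.

Moreover $\hat f_n=\sum_ig_iK_{\hat\theta_n}(\cdot,P_i)$, where $g\in\R^n$ is the gradient of $\cL_n$ at $\hat f_n$. Concavity gives $\cL_n(f)\le\cL_n(\hat f_n)+\sum_ig_if(P_i)-\|\hat f_n\|^2$. Taking the Gaussian expectation of the exponential,
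\begin{equation}\label{eq:up}
\log L_n(\hat\theta_n)\le\cL_n(\hat f_n)-\tfrac12\|\hat f_n\|^2 .
\end{equation}

Next, let $f$ be an independent copy of $Z$, with coefficients $W'_j$. Require that $|W'_j-W_j|\le n^{-2}$ for $j\le n^{\eta/2}$, and that $\sum_{j>n^{\eta/2}}c_j|W'_j|\le n^{-2}$. By \eqref{eq:decay} and $W_j^2=O(\log j)$, this event has conditional probability at least $e^{-n^\eta/2}$. On it, $\|f-Z\|_\infty\le Cn^{-2}$ and $\cL_n(f)\ge\cL_n(Z)-1$. Therefore
\begin{equation}\label{eq:low}
\log L_n(\theta_0)\ge\cL_n(Z)-n^\eta .
\end{equation}

Finally, condition on $Z$. Since $Z$ is bounded, the Hellinger affinity between the output laws with parameters $f(P)$ and $Z(P)$ is at most $1-c\min\{1,(f-Z)^2(P)\}$. So $\mathbb E\,e^{(\cL_n(f)-\cL_n(Z))/2}\le e^{-cn\cR(f)}$ for each fixed $f$. Apply Markov's inequality and a union bound over the net of Lemma~\ref{le:cover}, with $A=3$. As $\cL_n$ is $Cn^2$-Lipschitz near $\hat f_n$, the Borel--Cantelli lemma gives
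\[
\cL_n(\hat f_n)-\cL_n(Z)\le-2cn\cR(\hat f_n)+2n^\eta .
\]
With \eqref{eq:mle}, \eqref{eq:up} and \eqref{eq:low}, this yields $\frac12\|\hat f_n\|^2+2cn\cR(\hat f_n)\le3n^\eta$. Hence
\begin{equation}\label{eq:noisy}
\|\hat f_n\|\le n^{o(1)},\qquad\cR(\hat f_n)\le n^{-1+o(1)} .
\end{equation}
Since $\|\hat f_n\|_\infty\le C\|\hat f_n\|$, the truncation in $\cR$ can be removed.

\medskip\noindent
\emph{Step 2: model (I).} We start by separating the outputs. Choose $e$ such that $v=\langle e,u\rangle$ has positive variance under $\cU_0$, and put $h_P(x)=\int v\,\rho^P_0(x,u)\,d\cU_0(u)$. The potentials are uniformly bounded, so $|h_P-h_{P'}|\le Cd_{\cU_0}(P,P')$ on $\Omega$. The derivative $\partial_eh_P(x)$ is the variance of $v$ under $\rho^P_0(x,\cdot)\cU_0$, so it is at least $c$ on $\Omega$. Since $\int h_PdP=\int v\,d\cU_0$,
\[
\Big|\int h_{P_2}\,dP_1-\int v\,d\cU_0\Big|\le Cd_{\cU_0}(P_1,P_2).
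\]
When the location $x_1$ in $P_1$ moves in the direction $e$, the first integral increases at speed at least $cw_1$. By (A), for small $t$,
\[
\mathbb P\big(d_{\cU_0}(P_1,P_2)\le t\big)\le\mathbb E\min\{1,Ct/w_1\}\le C/\log(1/t).
\]
It follows that $\mathbb P(|y_1-y_2|\le t^2)\le C/\log(1/t)$. By the Borel--Cantelli lemma, $\min_{i<j\le n}|y_i-y_j|\ge e^{-n^4}$.

Now let $z_i\in L^2(\hat\cU_n)$ be the centered version of $\psi^{P_i}_{\hat\cU_n}/\hat\ell_n$, and let $s=\min_{i<j}\|z_i-z_j\|$. As $\hat f_n$ interpolates the data, $e^{-n^4}\le Cs\|\hat f_n\|$. In the reproducing kernel Hilbert space of $e^{-\|z-z'\|^2/2}$, the function $e^{-\|z\|^2/2}\prod_{j\le k}\langle b_j,z\rangle$ has norm at most $\sqrt{k!}\prod_j\|b_j\|$. The $z_i$ are bounded, so
\[
z\mapsto e^{-\|z\|^2/2}\prod_{j\ne i}\frac{\langle z-z_j,z_i-z_j\rangle}{\|z_i-z_j\|^2}
\]
has norm at most $(Cn/s)^n$. It vanishes at $z_j$ for $j\ne i$ and is at least $c$ at $z_i$. Under $\hat\theta_n$, each output thus has conditional variance at least $(s/Cn)^{2n}$ given the others. Omitting the term $n\log2\pi$, we obtain
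\[
-2\log L_n(\hat\theta_n)=\|\hat f_n\|^2+\log\det\big(K_{\hat\theta_n}(P_i,P_j)\big)\ge\|\hat f_n\|^2-2n^2\log\big(Cne^{n^4}\|\hat f_n\|\big).
\]
At $\theta_0$, the same quantity is at most a $\chi^2_n$ variable plus $n\log\sigma_0^2$, hence at most $Cn$. By \eqref{eq:mle}, $\|\hat f_n\|\le n^4$.

Fix $A\ge4$ and condition on $Z$. A function $f$ with $\Lambda(|f-Z|>n^{-A})>n^{\eta-1}$ is within $n^{-A}$ of $Z$ at all $n$ inputs with probability at most $e^{-n^\eta}$. A union bound over the net of Lemma~\ref{le:cover} gives
\begin{equation}\label{eq:exact}
\Lambda\big(|\hat f_n-Z|>2n^{-A}\big)\le n^{\eta-1}.
\end{equation}
In particular $\cR(\hat f_n)\le n^{-1+o(1)}$.

\medskip\noindent
\emph{Step 3: consistency.} Put $m_n=\log n+\|\hat f_n\|$ in (R) and (C), and $m_n=n^4$ in (I). By \eqref{eq:noisy} and \eqref{eq:exact}, almost surely $\|\hat f_n\|\le m_n$ for large $n$, and
\begin{equation}\label{eq:super}
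\log|\hat f_n-Z|\,/\log m_n\longrightarrow-\infty\quad\text{in $\Lambda$-measure.}
\end{equation}
Fix a realization for which this and Lemma~\ref{le:generic} hold. Let $\cU$ be a limit point of $\hat\cU_n$. Pass to a subsequence along which $\hat\cU_n\to\cU$ and \eqref{eq:super} holds $\Lambda$-a.e.

For fixed $Q_1,\dots,Q_m$, write $P(t)$ for the mixture \eqref{eq:mix}. The admissible values of $t$ form a compact convex set $\mathcal T\subset\R^p$ with non-empty interior. By (A) and Egorov's theorem, we can choose the $Q_j$ so that \eqref{eq:super} holds at $P(t)$ uniformly for $t$ in a compact set $\mathcal T'\subset\mathcal T$ of positive measure.

The map $t\mapsto P(t)\in\cA^*$ is holomorphic near $\mathcal T$. By Lemma~\ref{le:ana}(a) and \eqref{eq:growth}, $G_n(t)=(\hat f_n-Z)(P(t))$ extends to complex balls of a fixed radius around the points of $\mathcal T$, with $|G_n|\le Cm_n$. As $\mathcal T$ is convex, these extensions agree on overlaps. They define a holomorphic function on a connected neighborhood $\mathcal O$ of $\mathcal T$.

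A subset of $\R^p$ of positive measure is not pluripolar. The two-constants theorem \cite[Section 4.5]{Kli} then gives, for each compact $\mathcal O'\subset\mathcal O$, an exponent $\vartheta\in(0,1)$ such that
\[
\sup_{\mathcal O'}|G|\le\big(\sup_{\mathcal T'}|G|\big)^{\vartheta}\big(\sup_{\mathcal O}|G|\big)^{1-\vartheta}
\]
for all bounded holomorphic $G$. So $|G_n|\le1/m_n$ on a fixed complex neighborhood of $\mathcal T$, for large $n$.

Taking $s_1=s_2=s_3=0$ and $w_j=0$ for $j>3$, the family $P(t)$ contains $(1-b)Q+b\delta_x$ for all two-point $Q$ and all $x\in\Omega$, with $t$ affine in $b$. Cauchy's estimate gives $|\hat f_n'(Q,x)-Z'(Q,x)|\le C/m_n$. By \eqref{eq:num} and Lemma~\ref{le:limit}, $B^Q_0\mid B^Q_\cU N^Q_Z$. By Lemma~\ref{le:generic}, $\cU\sim\cU_0$. This holds for every limit point, so $\Delta(\hat\cU_n,\cU_0)\to0$. \qed

\subsection{Proof of Theorem~\ref{th:wrong}}

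Fix a path as in Lemma~\ref{le:generic}. Suppose that $\cR(f_n)\le n^{-4\eta}$ along a subsequence, for some $\eta>0$. We may assume that along it $\cU_n\to\cU\not\sim\cU_0$ and $\sum n^{-\eta}<\infty$. Put
\[
G_n(b)=(f_n-Z)((1-b)Q+b\delta_x),
\]
and let the density of $w$ be bounded below on $[0,b_0]$. By (B), the mean of $\int_0^{b_0}\min\{1,G_n^2\}\,db$ over $(Q,x)$ is at most $Cn^{-4\eta}$. By the Borel--Cantelli lemma, for a.e.\ $(Q,x)$ this integral is eventually at most $n^{-3\eta}$. Then $|G_n|\le n^{-\eta}$ on $[0,b_0]$ outside a set of measure at most $n^{-\eta}$.

Let $b_n=c\min\{1,\ell_n\}\le b_0$, so that $b_n\ge n^{-o(1)}$. By Lemma~\ref{le:ana}(a) and \eqref{eq:growth}, $G_n$ is holomorphic and bounded by $n^{O(1)}$ on the disc $|b|\le2b_n$. Its Taylor polynomial of degree $k=\lceil C\log n\rceil$ is thus within $n^{-\eta}$ of it on $[0,b_n]$.

We use the inequalities of Remez and Markov \cite[Section 5.1]{BE}: a polynomial of degree $k$ that is bounded by $1$ on $[0,1]$, outside a set of measure $s\le1/2$, has derivative at most $2k^2e^{Ck\sqrt s}$ on $[0,1]$. Here $s=n^{-\eta}/b_n$, so for large $n$
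\[
|f_n'(Q,x)-Z'(Q,x)|=|G_n'(0)|\le Ck^2n^{-\eta}/b_n\le n^{-\eta/2}.
\]
For a.e.\ $Q$, this holds from a common index onwards on a set of $x$ of positive Lebesgue measure. By \eqref{eq:num} and Lemma~\ref{le:limit}, with $m_n$ a power of $n$, we get $B^Q_0\mid B^Q_\cU N^Q_Z$ for a.e.\ $Q$. Hurwitz's theorem extends this to the support of the law of $Q$, hence to all two-point measures. This contradicts Lemma~\ref{le:generic}. \qed

\subsection{Proof of Theorem~\ref{th:all}}

In this subsection,
\[
N=\lfloor(\log n)^{1/(5d+5)}\rfloor,\qquad J=\lceil(\log n)^{d+3}\rceil,\qquad\delta=e^{-N^3}.
\]
The kernels of both parts have canonical distances at most $C\|P-Q\|_*^{a/2}$. By \eqref{eq:entropy} and Dudley's theorem, each such kernel $K$ defines a Gaussian law $\mathbb G_K$ on the continuous functions on $\PO$. Let $K_0$ be the true kernel. We say that $K$ is \emph{separated} from $K_0$ if there is a Borel set $\mathcal S$ with
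\[
\mathbb G_{K_0}(\mathcal S^c)\le e^{-J},\qquad\mathbb G_K\big(\operatorname{dist}_\infty(\cdot,\mathcal S)\le2\delta\big)\le e^{-J}.
\]

\begin{lemma}\label{le:test}
In both parts of the theorem, a.s.\ for large $n$, there is a parameter within distance $o(1)$ of the estimator whose kernel is not separated from $K_0$.
\end{lemma}

\begin{proof}
\emph{A net of parameters.} For $F\in\mathcal F$, the function $F(\sqrt s)$ is holomorphic and bounded by $A_0$ on $\mathrm{Re}\,s>0$. On each dyadic interval it is thus within $\varepsilon$ of a polynomial of degree $C\log(1/\varepsilon)$. Near $0$ we use the H\"older bound. Hence $\mathcal F$ has metric entropy $O(\log^3(1/\varepsilon))$ on bounded intervals. Also $|F(t)-F(t')|\le A_0|t^2-t'^2|^{a/2}$. With \eqref{eq:entropy}, each of the two parameter sets has a net of mesh $o(1)$ and cardinality $e^{o(J)}$ which approximates all kernels within $n^{-4}$.

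Replacing $K$ by such an approximation $K'$ changes $\log L_n$ by $o(1)$. In (R) this follows from the Gaussian formula, since the covariance matrices are at least $\tau^2I$ and $\sum_i y_i^2=O(n)$. In (C), Gaussian integration by parts shows that the derivative of $L_n$ along the segment from $K$ to $K'$ is
\[
\tfrac12\sum_{i,j}(K'-K)(P_i,P_j)\,\mathbb E\big[(\partial_{ij}\cL_n+\partial_i\cL_n\,\partial_j\cL_n)e^{\cL_n}\big],
\]
which is at most $n^{-2}L_n$ in absolute value. So the net point next to the estimator satisfies $L_n(K)\ge L_n(K_0)/2$.

\emph{A pilot estimator.} Let $r_n=e^{-N^4}$. By Carath\'eodory's theorem, any $P$ shares its moments of degree at most $C\log(1/r_n)$ with a measure having $p=O(\log^d(1/r_n))$ atoms. This measure is within $r_n/2$ of $P$ for $\|\cdot\|_*$, as in \cite{GV}. Prescribe the first $p$ atoms and stick-breaking fractions of the Dirichlet process to within $cr_n/p$ of those of this measure. This shows that every ball of radius $r_n$ has $\Lambda$-mass at least $(cr_n/p)^{Cp}\ge\exp(-CN^{4d+4})=n^{-o(1)}$.

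Cover $\PO$ by $n^{o(1)}$ such balls and assign to each $P$ a ball containing it. Let $\bar Z(P)$ be the average of the outputs in that ball in (R), and the logit of this average in (C). Under any of the kernels, with probability at least $1-e^{-J}$, the following hold:
\begin{itemize}
\item each ball contains $n^{1-o(1)}$ inputs, and the average of the centered noise in it is at most $r_n$ in absolute value (Chernoff bounds);
\item the path oscillates by at most $r_n^{a/4}$ on each ball (inequalities of Dudley and Borell, and \eqref{eq:entropy}).
\end{itemize}
On this event, $\|\bar Z-Z\|_\infty\le\delta$ as soon as one of $\|Z\|_\infty$ and $\|\bar Z\|_\infty$ is at most $N$.

\emph{Testing.} For a separated $K$, let $\mathcal E$ be the observable event that $\|\bar Z\|_\infty\le N$ and $\operatorname{dist}_\infty(\bar Z,\mathcal S)\le\delta$. Then $\mathbb P_K(\mathcal E)\le2e^{-J}$ and $\mathbb P_{K_0}(\mathcal E^c,\|Z\|_\infty\le N-1)\le2e^{-J}$. By a change of measure on $\mathcal E$,
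\[
\mathbb P_{K_0}\big(L_n(K)\ge L_n(K_0)/2,\ \|Z\|_\infty\le N-1\big)\le6e^{-J}.
\]
A union bound over the net and the Borel--Cantelli lemma conclude.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}, part 1]
As in \cite{QBL} for vector inputs, we read $\sigma$ and $\ell$ from Taylor coefficients of high order. Here the image of the embedding is curved, so we first build families of inputs along which it is flat to high order.

Let $D=(5d+5)(d+3)+2$ and $q(d)=D+1$. Choose a unit vector $e$ such that $v=\langle e,u\rangle$ takes at least $D+1$ values on the support of $\cU_0$. The function $H(\cU)=\det\Cov_\cU(v,\dots,v^D)$ is continuous and translation invariant, and $H(\cU_0)>0$. Put $h=R/(2DN)$ and, for $1\le i\le D$,
\[
x_i=ihe,\qquad\kappa_{\cU,i}(u)=e^{\langle x_i,u\rangle}/\widehat\cU(x_i),\qquad\Gamma_\theta=\ell^{-2}\Cov_\cU(\kappa_{\cU,1},\dots,\kappa_{\cU,D}).
\]
A unitriangular change of basis, from $e^{ihv}$ to $(e^{hv}-1)^i$, gives
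\begin{equation}\label{eq:det}
\det\Gamma_\theta=\ell^{-2D}h^{D(D+1)}\big(H(\cU)+O(h)\big).
\end{equation}
Let $\theta_n=(\sigma_n,\ell_n,\cU_n)$ be given by Lemma~\ref{le:test}. By Theorem~\ref{th:mle}, $H(\cU_n)\to H(\cU_0)$. So the eigenvalues of $\Gamma_{\theta_n}$ and $\Gamma_{\theta_0}$ lie in $[N^{-C},C]$. Put $V_k(\theta)=\log\sigma^2+\frac kD\log\det\Gamma_\theta$. We claim that
\begin{equation}\label{eq:V}
V_k(\theta_n)-V_k(\theta_0)\to0\qquad\text{for }k=N\text{ and }k=2N.
\end{equation}
Since $2V_N-V_{2N}=\log\sigma^2$, the claim gives $\sigma_n\to\sigma_0$. Then \eqref{eq:det} gives $\ell_n\to\ell_0$.

To prove \eqref{eq:V}, fix $\varepsilon>0$ and suppose that $V_k(\theta')\ge V_k(\theta)+\varepsilon$, where $\{\theta,\theta'\}=\{\theta_n,\theta_0\}$. We show that $K_{\theta_n}$ is then separated from $K_0$ if $n$ is large. Let $\cU,\cU'$ be the references of $\theta,\theta'$. For $t\in[0,1]^D$, put
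\[
\mu_t=\sum_{j=0}^k\frac1{j!}\Big(\sum_{i=1}^D\frac{t_i\,\delta_{x_i}}{\widehat\cU(x_i)}\Big)^{*j},\qquad\beta_t=\cU/\widehat{\mu_t},\qquad P_t=\widehat{\beta_t}\,\mu_t ,
\]
where $*j$ is a convolution power. Then $P_t\in\PO$, and $(\mu_t,\beta_t)$ solves \eqref{eq:schr} up to normalization. The map $t\mapsto P_t$ is holomorphic and bounded on a polydisc independent of $n$, and $P_t=\delta_0+\sum_it_i(\delta_{x_i}-\delta_0)+O(|t|^2)$. Up to additive constants,
\[
\psi^{P_t}_\cU=\sum_it_i\kappa_{\cU,i}+O(|t|^{k+1}),\qquad\psi^{P_t}_{\cU'}=\sum_it_i\kappa_{\cU',i}+O(|t|^2).
\]
The first formula holds because $\widehat{\mu_t}$ is a truncated exponential. The second follows from Lemma~\ref{le:ana}(b), as $\Pi S=0$ at $\delta_0$.

Let $X(f)\in\R^p$ be the vector of Taylor coefficients of degree $k$ of $t\mapsto e^{t^\top\Gamma_\theta t/2}f(P_t)$ at $0$. Here $p=\binom{k+D-1}{k}$, so $p/J\to\infty$. Let $\Sigma_\theta$ be the matrix of coefficients of the polynomial $\sigma^2(s^\top\Gamma_\theta t)^k/k!$. Write $\Phi_t$ for the centered potential of $P_t$ divided by the length scale. Under either parameter, the covariance of $f(P_s)$ and $f(P_t)$ is the variance times
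\[
\sum_{j\ge0}e^{-\|\Phi_s\|^2/2}e^{-\|\Phi_t\|^2/2}\langle\Phi_s,\Phi_t\rangle^j/j! .
\]
Under $\theta$, $\Phi_t$ is linear up to order $k$, so $\Cov X=\Sigma_\theta$. Under $\theta'$, each term is a positive semidefinite kernel and the term $j=k$ contributes exactly $\Sigma_{\theta'}$, so $\Cov X\ge\Sigma_{\theta'}$.

The $k$th symmetric power of a $D\times D$ matrix $\Gamma$ has determinant $(\det\Gamma)^{kp/D}$. Hence $\det\Sigma_{\theta'}/\det\Sigma_\theta=e^{p(V_k(\theta')-V_k(\theta))}\ge e^{\varepsilon p}$. Let $Y=\Sigma_\theta^{-1/2}X$. Under $\theta$ it is standard Gaussian, so $|Y|^2\le e^{\varepsilon/4}p$ except with probability $e^{-cp}$. Under $\theta'$, Minkowski's determinant inequality gives, for small $s>0$,
\[
\mathbb P\big(|Y|^2\le e^{\varepsilon/2}p\big)\le\frac{\exp(se^{\varepsilon/2}p/2)}{\det(I+s\Cov Y)^{1/2}}\le\Big(\frac{\exp(se^{\varepsilon/2})}{1+se^{\varepsilon}}\Big)^{p/2}\le e^{-cp}.
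\]

It remains to make $Y$ stable in supremum norm. Define $X^\sharp$ like $X$, with forward differences of step $e^{-N^{3/2}}$ in place of derivatives. By \eqref{eq:decay}, under both parameters, $t\mapsto f(P_t)$ is holomorphic and bounded by $J$ on a fixed polydisc, except with probability $e^{-2J}$. Then $|X^\sharp-X|\le N^{CN}e^{-N^{3/2}}$. A perturbation of $f$ of size $3\delta$ moves $X^\sharp$ by at most $N^{CN}e^{2N^{5/2}}\delta$. Finally $\Sigma_\theta\ge N^{-CN}I$, so both errors change $Y$ by $o(1)$. Comparing $|\Sigma_\theta^{-1/2}X^\sharp|^2$ with $e^{\varepsilon/3}p$ therefore defines a set $\mathcal S$ that separates the two kernels. By Lemma~\ref{le:test}, this proves \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}, part 2]
Fix $\varepsilon>0$. By Lemma~\ref{le:test}, it suffices to show that, for large $n$, every $K=F(d_\cU)$ with $\Delta(\cU,\cU_0)\ge\varepsilon$ is separated from $K_0$. Take the segment $(P_t)$ of Theorem~\ref{th:rigid}, with $k=N$ and $\eta<\min\{1,a/(12\gamma)\}$. Put $\kappa=N^{-aN/8}$ and
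\[
\mathcal S=\big\{f:\ \max_{1\le i\le J}|f(P_{i/J})-f(P_0)|>2\kappa\big\}.
\]
Under $K$ these increments have variance at most $2A_0\kappa^4$. Since $4\delta\le\kappa$, the $2\delta$-neighborhood of $\mathcal S$ has probability at most $2Je^{-c/\kappa^2}\le e^{-J}$.

The points $P_{i/J}$, $0\le i\le J$, are $N^{-\eta N}/J$ apart for $d_{\cU_0}$. For $s\ge N^{3\eta N}$, the matrix with entries $\exp(-s\,d_{\cU_0}(P_{i/J},P_{j/J})^2)$ is thus at least $I/2$, by diagonal dominance. For other $s$ it is positive semidefinite. Integrating against $\nu_0$, the covariance matrix under $K_0$ is at least $\frac12N^{-3\gamma\eta N}I$. Conditioning successively on the previous values gives
\[
\mathbb G_{K_0}(\mathcal S^c)\le\big(C\kappa N^{3\gamma\eta N/2}\big)^J\le e^{-J}.\qedhere
\]
\end{proof}

\end{document}
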